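# How Much an Exploration-free Method Learns in a Linear Bandit Driven by a Linear Gaussian Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that never explores may still gather information, because noise keeps moving its estimate. Gornet, Mo, and Sinopoli identified this effect in Kalman filter Observability Dependent Exploration (KODE), which plays the action best aligned with the Kalman prediction of a hidden state. We determine how much reward the effect produces when the actions form the unit sphere and the state follows an isotropic damped rotation. With measurement noise level $\sigma$, KODE gains at most $C(1+1/\sigma)$ per round over a learner that ignores all observations. The constant is independent of the dimension, the horizon, and the speed of the drift. We also find KODE's long-run reward up to absolute constants for all parameter values. The observability matrix that enters is that of the prior covariance and prior mean, and the rotation plays no role. The upper bound extends to nearby systems with finitely many actions, all of them observable. In the static linear bandit with a generic, well-conditioned Gaussian prior, greedy play learns $\Theta(\min\{d,1+\sigma^{-2}\})$ of the $d$ dimensions.

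## I. Introduction

In a Stochastic Multi-Armed Bandit (SMAB), a learner repeatedly chooses an action and observes a noisy reward. Most algorithms give up some reward to gather information. Exploration-free methods always choose the action with the best predicted reward, which is attractive when there are too many actions to try.

Gornet, Mo, and Sinopoli [1] study such a method, KODE, for rewards generated by a known Linear Gaussian Dynamical System (LGDS). They show that the filter's innovation perturbs the predicted rewards of actions that were not played, and they relate this *implicit exploration* to observability. Their criterion concerns whether the perturbation vanishes in a given round. However, the perturbation is produced by KODE's own past choices, so it can amplify itself or die out. We ask how much reward it can sustain.

The contributions are the following. Let the actions form the unit sphere, and let the state matrix be $\gamma$ times an orthogonal matrix, with stationary covariance $I$. An *Oracle* that sees the state earns about $\sqrt d$ per round. We prove that KODE's long-run reward is within absolute constant factors of $\sqrt{d_*}$, where

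$$
d_*=\min\Big\{d_0,\;1+\frac1{\sigma^2},\;\Lambda\Big\},\qquad \Lambda=\frac{\gamma^2}{(1-\gamma^2)(1+\sigma^2)}. \tag{1}
$$

Here $d_0$ is the rank of an observability matrix built from the prior, and $d_0=d$ for almost every prior. The quantities $d$ and $\Lambda$ limit every policy. The middle term comes from not exploring: implicit exploration shuts itself off once the predicted reward exceeds a constant multiple of $1+1/\sigma$. At fixed $\sigma$, KODE therefore collects a fraction $O(d^{-1/2})$ of the *Oracle*'s reward, however slow the drift and however good its initial information.

Section II formulates the problem. Section III describes KODE's dynamics, with the upper bound in Subsection III-A and the matching lower bounds in Subsection III-B. Section IV treats explicit exploration and finite action sets. Section V concludes.

### A. Related Work

The regret and angle bounds of [1] use a matrix that dominates the error covariances of all fixed actions. They do not determine the covariance that KODE actually produces. Explicit exploration for the same environment is studied in [2]. Without rotation, our dynamics are the linear-kernel case of the time-varying model of [3], which underlies the hyperparameter application in [1].

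Greedy methods are known to succeed when random contexts supply exploration [4], [5]. With fresh Gaussian arms in high dimension, they are Bayes optimal to first order [6]. For fixed action sets, incomplete learning goes back to [7] and is characterized for finite reward classes in [8]. The authors of [9] prove that it occurs almost surely for a large class of smooth rules in a two-parameter regression. These results establish that learning is incomplete. Ours measure how much is learned, with matching bounds in every dimension, for static and drifting states.

On curved action sets, any fixed positive exploration bonus gives sublinear regret, but the bound degenerates at the greedy policy [10]. The closest mechanism to our lower bound is in [11], where a planner uses the curvature of the ball to amplify a small exploratory component exponentially. We determine when such amplification happens without a planner.

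Among the tools, the relation between reward and the trace of the posterior covariance is used in [12]. Tridiagonalization and Krylov volumes are standard in the study of the QR algorithm [13]. Summing small powers of volumes of all dimensions, so that each term compensates its neighbor, is an idea from homogeneous dynamics [14].

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The principal submatrix on indices $i,\dots,j$ is $M_{i:j}$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants.

## II. Problem Formulation

The environment is the LGDS

$$
z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle a_t,z_t\rangle+\eta_t ,
$$

where $z_0\sim\mathcal N(m_0,P_0)$, $\xi_t\sim\mathcal N(0,Q)$, and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent. The parameters are known, $d\ge2$, and $\sigma>0$. Given the past rewards, $z_t\sim\mathcal N(m_t,P_t)$. KODE chooses $a_t\in\mathcal A$ to maximize $\langle a,m_t\rangle$. The next two assumptions hold everywhere except in Theorem 4.

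**Assumption 1.** *The action set is the unit sphere and $m_0\ne0$.*

KODE then plays $a_t=m_t/\|m_t\|$. If $m_0=0$, any first action gives $m_1\neq0$ almost surely, and the results apply from round 1.

**Assumption 2.** *$\Gamma=\gamma U$ and $Q=qI$, where $U$ is orthogonal, $0<\gamma\le1$, and $q=1-\gamma^2$. Also $0\prec P_0\preceq I$.*

The case $\gamma=1$, $U=I$ is the static linear bandit, where $P_0\preceq I$ is only a choice of units.

**Problem 1.** *Determine KODE's expected reward as a function of $d,\gamma,U,\sigma$, and the prior.*

We drop the round index and mark the next round with a prime. Define

$$
r=\|m\|,\quad \alpha=a^\top Pa,\quad S=\alpha+\sigma^2,\quad \rho=\frac{\sigma^2}{S},\quad \delta=1-\rho,\quad g=\frac{\|Pa\|^2}{S}.
$$

Let $T=\operatorname{tr}(I-P)$, and let $p_1\le\dots\le p_d$ be the eigenvalues of $P$. The Kalman filter is

$$
\begin{aligned}
m^+&=m+\omega Pa/\sqrt S, & P^+&=P-Paa^\top P/S,\\
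m'&=\gamma Um^+, & P'&=\gamma^2UP^+U^\top+qI .
\end{aligned}\tag{2}
$$

The normalized innovation $\omega\sim\mathcal N(0,1)$ is independent of the past, and $\mathbb E_\omega$ denotes expectation over it. Finally, set

$$
\mathcal K=\operatorname{span}\{m_0,P_0m_0,\dots,P_0^{d-1}m_0\},\qquad d_0=\dim\mathcal K .
$$

Thus $d_0$ is the rank of the observability matrix of the pair $(P_0,m_0^\top)$.

**Lemma 1.** *The following facts hold under KODE.*

*(a) Almost surely $m\ne0$ and $0\prec P\preceq I$. Moreover $\mathbb E X_t=\mathbb E r_t$, and each moment of $r_t$ is bounded in $t$.*

*(b) $\alpha^2/(1+\sigma^2)\le g\le1/(1+\sigma^2)$, and*

$$
r'^2=\gamma^2\big(r^2+2r\alpha\omega/\sqrt S+g\omega^2\big),\qquad T'=\gamma^2(T+g). \tag{3}
$$

*(c) $p_j\ge1-\gamma^{2j}$ in every round $t\ge j$.*

*(d) The subspace $U^t\mathcal K$ contains $m_t$ and is invariant under $P_t$.*

*Proof.* Part (a) follows from (2), Jensen's inequality, and the fact that $m_t$ is the conditional mean of $z_t$. Part (b) follows from (2) and $\alpha^2\le\|Pa\|^2\le\alpha\le1$. For (c), we have $p_1'\ge q$, and rank-one interlacing gives $p'_{j+1}\ge\gamma^2p_j+q$. For (d), a $P$-invariant subspace containing $m$ also contains $Pa$. It therefore contains $m^+$ and is $P^+$-invariant. Induction finishes the proof. ∎

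## III. The Implicit Exploration of KODE

KODE turns toward a new direction only when $Pm$ is not parallel to $m$. We measure its ability to keep turning by the volumes

$$
v_k=\|m\wedge Pm\wedge\dots\wedge P^{k-1}m\|,\qquad 1\le k\le d .
$$

Choose an orthonormal basis $e_1=a,e_2,\dots,e_d$ in which $P$ is tridiagonal. Write its diagonal as $\alpha_1=\alpha,\alpha_2,\dots,\alpha_d$ and its off-diagonal as $\beta_1,\dots,\beta_{d-1}\in[0,1]$, and put $\beta_d=0$. The matrix $(m,Pm,\dots)$ is upper triangular in this basis, so

$$
v_k=r^k\prod_{j<k}\beta_j^{\,k-j}\le r^k. \tag{4}
$$

Define also

$$
h=\frac{\beta_1^2}{S},\quad \kappa=\frac1{\sigma r},\quad \nu=\frac{\kappa^2}{\rho},\quad \zeta=\sqrt\nu\,\omega,\quad G=(I+\zeta P^+)^2 .
$$

The variance removed by a measurement is $g=\alpha^2/S+h$. The first term lies along the action, and $h$ lies orthogonal to it.

**Lemma 2.** *For every $k$,*

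$$
v_k'=\gamma^{k^2}\rho^{k-1}(\det G_{1:k})^{1/2}\,v_k .
$$

*Proof.* Since $Pa=\alpha e_1+\beta_1e_2$, the matrix $P^+$ is tridiagonal in the same basis. The only entries that change are $\alpha,\beta_1,\alpha_2$, which become $\rho\alpha,\rho\beta_1,\alpha_2-h$. By (4), replacing $P$ with $P^+$ multiplies $v_k$ by $\rho^{k-1}$.

From $P^+a=\rho Pa$ we get $m^+=(I+\zeta P^+)m$. Replacing $m$ with $m^+$ therefore applies $I+\zeta P^+$ to $k$ vectors in $\operatorname{span}\{e_1,\dots,e_k\}$. This multiplies their volume by $(\det G_{1:k})^{1/2}$.

Finally, neither $U$ nor the shift $qI$ changes the volume, and the scalings contribute $\gamma^{k+k(k-1)}$. ∎

The update of the mean is thus one step of the QR algorithm with the random shift $-1/\zeta$. It produces factors of the form $|1+\zeta p|$. Their logarithms have negative mean when $\nu p^2$ is small and positive mean when it is large. The next two subsections treat these two regimes.

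### A. Performance Analysis

We first show that exploration runs out when $r\ge R$, where

$$
R=50(1+1/\sigma).
$$

An individual volume can still grow in this region, so we combine all of them. Put $\epsilon=1/50$, $x=r\beta_1$, $b_1=x/4$, and $b_j=\beta_j$ for $j\ge2$. For $1\le k\le d-1$, define

$$
D_k=\frac{v_{k+1}}{4^kr}=\prod_{j\le k}b_j^{\,k+1-j},\qquad s_k=\frac{\epsilon}{2^k-1},\qquad \chi_k=\Big(\frac25\Big)^kD_k^{s_k},
$$

and let $\Phi=\sum_k\chi_k/s_k$. Since $D_k\le r^k$ and $ks_k\le\epsilon$,

$$
0\le\Phi\le200\max\{1,r\}. \tag{5}
$$

**Lemma 3.** *If $r\ge R$, then $\mathbb E_\omega\Phi'\le\Phi-h/640$.*

*Proof.* Note that $\kappa\le1/50$. Write $\tilde\alpha=\alpha_2-h$.

*Step 1: reduction.* We have $h\le\alpha_2\delta$ because $\beta_1^2\le\alpha\alpha_2$. We also have $h=\rho\kappa^2x^2=\rho^2\nu x^2$. We claim that

$$
h\le2\min\{1,\sqrt x\}\,(\delta+\kappa^2\tilde\alpha^2).
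$$

If $x\ge1$ or $\alpha_2\le2\sqrt x$, this follows from $h\le\alpha_2\delta$. Otherwise $\tilde\alpha\ge2\sqrt x-x^2\ge\sqrt x$, so $h\le\kappa^2x\tilde\alpha^2$, and the claim again holds. Since $\min\{1,\sqrt x\}\le x^\epsilon\le5\chi_1$, it suffices to prove

$$
\mathbb E_\omega\Phi'-\Phi\le-\frac{\chi_1}{64}(\delta+\kappa^2\tilde\alpha^2). \tag{6}
$$

A Schur complement gives $\det G_{1:k+1}\le G_{11}\det G_{2:k+1}$. Lemma 2, applied to $v_{k+1}$ and to $v_1=r$, then gives

$$
D_k'\le\rho^k(\det G_{2:k+1})^{1/2}D_k . \tag{7}
$$

*Step 2: the case $\delta\ge2\kappa$.* The factor in (7) is at most $(\rho+\rho|\zeta|)^k\le(1-\delta+\kappa|\omega|)^k$. By concavity, its power $s_k$ has mean at most $1-ks_k(\delta-\kappa)\le1-s_k\delta/2$. Hence $\mathbb E_\omega\Phi'-\Phi\le-\chi_1\delta/2$. This implies (6) because $\delta\ge\kappa^2\tilde\alpha^2$.

*Step 3: one volume when $\delta<2\kappa$.* Now $\rho\ge0.96$ and $17\nu\le\epsilon$. Fix $k$ and write

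$$
s=s_k,\qquad B=P^+_{2:k+1},\qquad H=\big((P^+)^2\big)_{2:k+1},\qquad N_k=\|B\|_F^2 .
$$

Both $B$ and $H$ lie between $0$ and $I$. By tridiagonality, $\operatorname{tr}H=N_k+\tau$, where $\tau=\rho^2\beta_1^2+b_{k+1}^2$. We have $G_{2:k+1}=I+Z$ with $Z=2\zeta B+\zeta^2H$, and Gaussian moments give

$$
\begin{aligned}
\mathbb E_\omega\operatorname{tr}Z&=\nu\operatorname{tr}H,\qquad \mathbb E_\omega\operatorname{tr}Z^2\ge4\nu N_k,\\
\mathbb E_\omega\operatorname{tr}Z^3&=36\nu^2\operatorname{tr}(B^2H)+15\nu^3\operatorname{tr}H^3\le51\nu^2\operatorname{tr}H .
\end{aligned}
$$

Let $\theta=ks/2\in(0,1)$. The arithmetic-geometric mean inequality gives $\det(I+Z)^{s/2}\le k^{-1}\operatorname{tr}(I+Z)^\theta$. For $u\ge-1$, Taylor's theorem gives

$$
(1+u)^\theta\le1+\theta u-\frac{\theta(1-\theta)}2u^2+\frac{\theta(1-\theta)(2-\theta)}6u^3 ,
$$

because the fourth derivative is negative. Applying this to the eigenvalues of $Z$ yields

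$$
\begin{aligned}
\mathbb E_\omega\det(I+Z)^{s/2}&\le1+\frac{s\nu}2\big[(1+17\nu)(N_k+\tau)-(2-ks)N_k\big]\\
&\le1+\frac{s\nu}2\big[(1+\epsilon)\tau-(1-2\epsilon)N_k\big].
\end{aligned}
$$

The last expression is at least $1/2$, since $N_k\le k$. Multiplying it by $\rho^{ks}\le1-s\delta$ therefore lowers it by at least $s\delta/2$. The part $\rho^2\beta_1^2$ of $\tau$ contributes at most $s\nu\rho^2\beta_1^2=sh/r^2\le s\delta/4$. With $M_k=N_k+\delta/(2\nu)$, (7) now gives

$$
\frac{\mathbb E_\omega\chi_k'-\chi_k}{s_k}\le\frac\nu2\,\chi_k\big[(1+\epsilon)b_{k+1}^2-(1-2\epsilon)M_k\big]. \tag{8}
$$

*Step 4: compensation between volumes.* First, $4b_j^2\le M_k$ for all $j\le k$. For $j=1$, this follows from $\delta/(2\nu)\ge h/(2\nu)\ge x^2/4$. For $j\ge2$, the matrix $B$ contains a positive semidefinite $2\times2$ block with off-diagonal entry $b_j$. The squared Frobenius norm of that block is at least $4b_j^2$.

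If $b_{k+1}\le\max_{j\le k}b_j$, it follows that $\chi_kb_{k+1}^2\le\chi_kM_k/4$.

Otherwise $k\le d-2$ and $b_1,\dots,b_k\le b_{k+1}\le1$, so

$$
D_{k+1}=D_k\,b_1\cdots b_{k+1}\ge D_k\,b_1^2b_2\cdots b_k .
$$

This is at least $D_k^3$ for $k=1$, and at least $D_k^2$ for $k\ge2$. Since $D_k\le1$, $s_1=3s_2$, and $s_k\ge2s_{k+1}$, we get $D_{k+1}^{s_{k+1}}\ge D_k^{s_k}$. Hence $\chi_kb_{k+1}^2\le\frac58\chi_{k+1}M_{k+1}$ in this case.

Together, the two cases give $\sum_k\chi_kb_{k+1}^2\le\frac78\sum_k\chi_kM_k$. Because $\frac78(1+\epsilon)-(1-2\epsilon)\le-\frac1{16}$, summing (8) yields $\mathbb E_\omega\Phi'-\Phi\le-\nu\chi_1M_1/32$. As $N_1=\tilde\alpha^2$ and $\nu\ge\kappa^2$, this proves (6). ∎

Lemma 3 accounts for the information orthogonal to the action. To include the information along it, let $V=2\alpha+1280\Phi$ and $K=10^6$. By (5), $0\le V\le K\max\{1,r\}/3$.

**Lemma 4.** *If $r\ge R$, then $\mathbb E_\omega V'\le V-g+2q$.*

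*Proof.* Let $f(v)=v^\top P^+v/\|v\|^2$ and $A=P^+-f(m)I$, so that $\|A\|\le1$. For $u\ne-m$,

$$
f(m+u)-f(m)=\frac{2m^\top Au+u^\top Au}{\|m+u\|^2}\le\frac{2m^\top Au+24\|u\|^2}{r^2}.
$$

For $\|u\|\le r/2$, the inequality follows from $\big|\|m+u\|^{-2}-r^{-2}\big|\le10\|u\|/r^3$. For $\|u\|>r/2$, the right side exceeds $1$.

Take $u=m^+-m$, which has mean zero and mean square $g$. Since $\alpha'\le f(m^+)+q$ and $f(m)=\alpha-\alpha^2/S$,

$$
\mathbb E_\omega\alpha'\le\alpha-\alpha^2/S+24g/r^2+q .
$$

With Lemma 3, this gives $\mathbb E_\omega V'\le V-2g+48g/r^2+2q$. The claim follows from $r\ge50$. ∎

These two lemmas lead to a bound that holds in every round.

**Theorem 1.** *There is an absolute constant $C_0$ such that, under Assumptions 1 and 2, for every $t$,*

$$
\mathbb E X_t\le(\mathbb E r_t^2)^{1/2}\le\gamma^t\|m_0\|+C_0\Big(1+\frac1\sigma\Big).
$$

*Proof.* If $\gamma<1/2$, then (3) and $g\le1$ give $\mathbb E r_t^2\le\gamma^{2t}r_0^2+1/3$. The main case is $\gamma\ge1/2$.

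For any $\gamma$, define $Y=\max\{K(r-R)-V,\,0\}$. Then $Y\le Kr$, and $Y\ge Kr/6$ when $r\ge2R$. If $Y>0$, then $r>R$. In that case Lemma 4 and $\mathbb E_\omega r'\ge\gamma r$ give

$$
\mathbb E_\omega Y'\ge Y+g-K(1-\gamma)r-2q . \tag{9}
$$

When $\gamma\ge1/2$ and $Y>0$, we have $K(1-\gamma)r\le\frac23qKr\le q(Y+KR)$. Therefore, whether or not $Y>0$,

$$
\mathbb E_\omega Y'\ge\gamma^2\big(Y+g\mathbf 1_{r\ge2R}\big)-2qKR . \tag{10}
$$

For small $r$, use the convex function $F(v)=(R^2+\|v\|^2)^{1/2}$. Its Hessian is at least $I/(32R)$ on $\|v\|\le3R$. Also $\|m^+-m\|=\sqrt g\,|\omega|\le|\omega|$ and $\mathbb E[\omega^2\mathbf 1_{|\omega|\le R}]\ge1/2$. Since $F(m')\ge\gamma^2F(m^+)$, Taylor's theorem and convexity give

$$
\mathbb E_\omega F(m')\ge\gamma^2\Big(F(m)+\frac{g\mathbf 1_{r\le2R}}{128R}\Big). \tag{11}
$$

Let $W=r^2-Y-128RF(m)$. By (3), (10), and (11), $\mathbb E_\omega W'\le\gamma^2W+2qKR$. Hence $\mathbb E W_t\le\gamma^{2t}r_0^2+2KR$. With $\varrho=(\mathbb E r_t^2)^{1/2}$, this implies

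$$
\varrho^2\le(K+128R)\varrho+\gamma^{2t}r_0^2+128R^2+2KR .
$$

Solving the quadratic inequality gives $\varrho\le\gamma^tr_0+CR$. ∎

The term $\gamma^t\|m_0\|$ is exactly the reward of a learner that ignores all observations and plays $U^tm_0/\|m_0\|$. Theorem 1 says that KODE's observations add only $O(1+1/\sigma)$ to it. The theorem applies again after any finite exploration phase, so an initial burst of exploration cannot raise the long-run ceiling when $\gamma<1$.

### B. Impact of the Prior's Observability on KODE's Exploration

We now show that the ceiling is attained whenever the other two terms of (1) allow it. The idea is that a persistently small prediction would make the volumes grow without bound, contradicting (4). Write $w=r\sqrt S$.

**Lemma 5.** *For $1\le k<d_0$, let $\Psi=\sum_{j=1}^k\log\max\{\rho,\,p_j/w\}$. Then*

$$
\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\Psi_t\le2(k+1)+(k+1)^2\log(1/\gamma).
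$$

*Proof.* For $b>0$, the density of $(1+b\omega)/\max\{1,b\}$ is at most $1$ on $[-\frac12,\frac12]$. The negative part of the logarithm of its absolute value therefore has mean at most $1+\log2$. Hence

$$
\mathbb E\log|1+b\omega|\ge\log\max\{1,b\}-2 . \tag{12}
$$

Let $B=P^+_{1:k+1}$. Then $G_{1:k+1}\succeq(I+\zeta B)^2$. By interlacing, first for a principal submatrix and then for a rank-one update, the $(j+1)$-st smallest eigenvalue of $B$ is at least $p_j$. Apply (12) to each eigenvalue and use $\rho\sqrt\nu=1/w$. Lemma 2 then gives

$$
\mathbb E_\omega\log v_{k+1}'-\log v_{k+1}\ge\Psi-2(k+1)-(k+1)^2\log(1/\gamma).
$$

Initially $v_{k+1}>0$, because $k<d_0$. By (4), $\log v_{k+1}\le(k+1)r$, whose mean is bounded in $t$. Together with the bound on negative parts and $\rho\ge\sigma^2/(1+\sigma^2)$, this makes $\log v_{k+1}$ integrable in every round. Summing over $t<n$ and dividing by $n$ proves the lemma. ∎

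The following theorem solves Problem 1 for the long-run reward.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\gamma<1$, and let $d_*$ be given by (1). Then*

$$
c\sqrt{d_*}\le\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E X_t\le\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E X_t\le C\sqrt{d_*}.
$$

*Proof.* Take any sequence of horizons tending to infinity. Pass to a subsequence along which the finitely many averages used below converge, and write $\overline f=\lim n^{-1}\sum_{t<n}\mathbb E f_t$. These averages satisfy Hölder's inequality. They also satisfy $\overline{f'}=\overline f$, by the moment bounds of Lemma 1. We must show that $\overline r\asymp\sqrt{d_*}$. By (3),

$$
y:=\overline{r^2}=\overline T=\gamma^2\,\overline g/q . \tag{13}
$$

Since $y^{3/2}\big(\overline{r^4}\big)^{-1/2}\le\overline r\le\big(\overline{r^4}\big)^{1/4}$, it suffices to prove $\overline{r^4}\le Cd_*^2$ and $y\ge cd_*$.

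*Step 1: the fourth moment.* By Lemma 1(d), $m_t$ is the conditional mean of the projection of $z_t$ onto $U^t\mathcal K$. The mean and covariance of $z_t$ tend to $0$ and $I$, so $\overline{r^4}\le3d_0^2$.

Squaring (3) gives $\mathbb E_\omega r'^4\le\gamma^4(r^4+6r^2g+3g^2)$, and hence

$$
q\,\overline{r^4}\le\gamma^4\big(6\,\overline{r^2g}+3\,\overline{g^2}\big). \tag{14}
$$

Since $\gamma^2g\le q\Lambda$, (13) and (14) give $y\le\Lambda$ and $\overline{r^4}\le9\Lambda^2$.

Next, $Y'^3\ge Y^3+3Y^2(Y'-Y)$. Averaging this and using (9) gives $\overline{Y^2g}\le Cq\,\overline{r^3}$. Because $Y\ge Kr/6$ when $r\ge2R$,

$$
\overline{r^2g}\le4R^2\,\overline g+Cq\,\overline{r^3}.
$$

Now (13) and (14) give $\overline{r^4}\le CR^2\,\overline{r^2}+C\,\overline{r^3}$. Hölder's inequality yields $\overline{r^4}\le CR^4$. The three bounds together give $\overline{r^4}\le Cd_*^2$.

*Step 2: small $d_*$.* We have $\alpha^2\ge2\alpha-1\ge1-2T$. Lemma 1(b) and (13) then give $y\ge\Lambda(1-2y)$, so $y\ge\min\{1,\Lambda\}/3$. This settles the case $d_*<4$.

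From now on, let $d_*\ge4$ and $k=\lfloor d_*\rfloor-1$. Then

$$
y\ge\tfrac13,\qquad d_*/2\le k<d_0,\qquad q\le1/d_*,\qquad \sigma^2\le2/d_* .
$$

In particular, $\overline g\le2qy$, and the right side of Lemma 5 is at most $6k$.

*Step 3: two averages.* Let $\mu=m^\top Pm=r^2\alpha$. By (2), $\mathbb E_\omega\mu'\le\rho\mu+g+q\,\mathbb E_\omega r'^2$, so $\overline{\delta\mu}\le3qy$. Since $\rho\mu\le\sigma^2r^2$, we have $w^2=\mu+\sigma^2r^2\le\delta\mu+2\sigma^2r^2$. Therefore

$$
\overline{w^2}\le A:=3(\sigma^2+q)y . \tag{15}
$$

Let $\Xi=r^2-T$. By (3), $\mathbb E_\omega\Xi'^2=\gamma^4(\Xi^2+4\delta\mu+2g^2)$. It follows that $q\,\overline{\Xi^2}\le16qy$, so

$$
\overline{|\Xi|}\le4\sqrt y . \tag{16}
$$

*Step 4: growth of the volume.* If $A\ge1$, then $y\ge d_*/9$ and we are done. Otherwise put $\lambda=\log(1/A)>0$. Pointwise,

$$
\log\frac1{2w}\ge\frac\lambda2-1-\frac{w^2}{2A}. \tag{17}
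$$

Let $J$ be the number of indices $j\le k$ with $p_j<1/2$. Then $J\le2T$, so $\overline J\le2y$. By (15) and (17), the terms of $\Psi$ with $j>J$ contribute on average at least $(k-2y)\lambda/2-3k/2$. For the terms with $j\le J$ there are two cases.

- Suppose $q\le\sigma^2$, so that $A\le6\sigma^2y$. These terms sum to at least $-J\log(1/\rho)$. From $J\le2r^2+2|\Xi|$ and $r^2/\rho=w^2/\sigma^2$,
$$
J\log(1/\rho)\le2w^2/\sigma^2+2|\Xi|\log(2/\sigma^2).
$$
By (15) and (16), the right side averages to at most $12y+8\sqrt y\,(\lambda+\log(12y))\le Cy(1+\lambda)$.

- Suppose $q>\sigma^2$, so that $A\le6qy$. Lemma 1(c) gives $p_j\ge jq/2$ for $j\le k\le t$. Each of these terms is then at least $\log(jq)+\log(1/(2w))$. Since $J!\ge y^Je^{-y}$,
$$
\sum_{j\le J}\log(jq)\ge J\log(qy)-y\ge-J(\lambda+2)-y .
$$
With (17), the average contribution is at least $-Cy(1+\lambda)-3k/2$.

In both cases Lemma 5 gives $(k/2-C_1y)\lambda\le C_1(k+y)$ for an absolute constant $C_1$. So either $y\ge k/(4C_1)$ or $\lambda\le4C_1+1$. In the second alternative, $y=e^{-\lambda}/(3(\sigma^2+q))\ge cd_*$. ∎

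Theorem 2 supports the thesis of [1] that observability governs implicit exploration. In this model, however, the relevant pair is $(P_0,m_0^\top)$. The matrix $U$, which decides whether $(\Gamma,a^\top)$ is observable, does not appear. For almost every prior and all sufficiently slow drifts, KODE earns a fraction

$$
\asymp\min\Big\{1,\ \frac{1+1/\sigma}{\sqrt d}\Big\}
$$

of the *Oracle*'s reward. As $d$ grows, this fraction stays bounded away from zero exactly when $\sigma=O(d^{-1/2})$.

The same lemmas count the dimensions learned by greedy play in the static linear bandit. There $P_t$ decreases to a limit $P_\infty$.

**Theorem 3.** *Let Assumption 1 hold with $\Gamma=I$, $Q=0$, $\frac12I\preceq P_0\preceq I$, and $\|m_0\|\le1$. Then*

$$
L:=\mathbb E\operatorname{tr}(P_0-P_\infty)\asymp\min\{d_0,\,1+\sigma^{-2}\}.
$$

*Proof.* The martingale $m_t$ converges almost surely and in mean square. By (3), $\mathbb E r_\infty^2=r_0^2+L$, so Theorem 1 gives $L\le CR^2$. By Lemma 1(d), $P_0-P_\infty$ has rank at most $d_0$, so $L\le d_0$.

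Since $\sum_tg_t\le d$, we have $\alpha_t\to0$. Hence $\rho_t\to1$, $w_t\to\sigma r_\infty$, and $P_\infty$ is singular. The last fact gives $L\ge1/2$, and so $\mathbb E r_\infty^2\le3L$.

Let $k=d_0-1$. It remains to consider the case $L\le k/32$. At most $4\operatorname{tr}(P_0-P_\infty)$ eigenvalues of $P_\infty$ lie below $1/4$. By Markov's inequality, with probability at least $1/2$ there are at most $k/2$ of them and also $r_\infty^2\le12L$. Every term of $\Psi_t$ is bounded below and has nonnegative lower limit. Fatou's lemma and Lemma 5 therefore give

$$
\frac k4\log\max\Big\{1,\frac1{4\sigma\sqrt{12L}}\Big\}\le4k .
$$

Thus $L\ge c\sigma^{-2}$. ∎

## IV. Explicit Exploration and Finite Action Sets

Explicit exploration removes the ceiling. Suppose $\gamma<1$ and $\Lambda\ge d$, and divide time into blocks of $2dj$ rounds, where $j=\lceil\sigma^2\rceil$. In the first half of a block, measure each coordinate of $U^{-t}z_t$ exactly $j$ times. Let $\hat X\in\mathbb R^d$ hold the averages, and play $U^t\operatorname{sign}(\hat X)/\sqrt d$ in the second half.

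In stationarity, $\hat X_i$ has variance at most $2$. Its covariance with the $i$-th coordinate later in the block is at least $\gamma^{2dj}\ge e^{-d/\Lambda}\ge e^{-1}$. Each round of the second half therefore earns at least $e^{-1}\sqrt{d/\pi}$, while the first half earns zero on average. The long-run reward is at least $\sqrt d/10$, against $O(1+1/\sigma)$ for KODE.

The model of [1] has finitely many actions and general matrices $\Gamma$ and $Q$. The next theorem shows that the ceiling occurs there too.

**Theorem 4.** *Fix $d,\sigma,U$, and $\gamma\in(0,1)$. There is $\varepsilon_0>0$ with the following property. Suppose that $\|\Gamma-\gamma U\|+\|Q-qI\|\le\varepsilon_0$, and that $\mathcal A$ is a finite $\varepsilon_0$-net of the unit sphere. Then, for every Gaussian prior, KODE with a fixed tie-breaking order satisfies*

$$
\limsup_{t\to\infty}\mathbb E X_t\le C_0(1+1/\sigma)+1 .
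$$

*Proof.* Choose $n$ with $\gamma^{n-1}\sqrt d<1$. Suppose there are counterexamples, indexed by $i$, with $\varepsilon_0\to0$. Their stationary state covariances tend to $I$. We can therefore choose rounds $t_i\ge1$ such that $\mathbb E[z^i_tz_t^{i\top}]\to I$ uniformly over $t\ge t_i$, and

$$
\mathbb E\|m^i_{t_i+n}\|>C_0(1+1/\sigma)+1 . \tag{18}
$$

For $t\ge t_i$, we have $\mathbb E\|m_t^i\|^2\le d+o(1)$. We also have $Q^i\preceq P_t^i\preceq\operatorname{Cov}(z_t^i)$, by comparing the Riccati and Lyapunov recursions. The triples $(m^i,P^i,a^i)$ at round $t_i$ are thus tight. By Skorokhod's representation, we may assume that a subsequence converges almost surely. The limit satisfies $qI\preceq P\preceq I$.

Drive all the filters with the same $n$ independent innovations. After each step the limiting mean is almost surely nonzero. Whenever $m^i\to m\ne0$, the net property forces $a^i\to m/\|m\|$. By induction, the beliefs in rounds $t_i+1,\dots,t_i+n$ converge almost surely to a trajectory of (2) under Assumptions 1 and 2.

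By Fatou's lemma, the first mean of this trajectory has expected norm at most $\sqrt d$. Uniform integrability and Theorem 1 show that the left side of (18) tends to at most $\gamma^{n-1}\sqrt d+C_0(1+1/\sigma)$. This contradicts (18). ∎

These systems satisfy both assumptions of [1]. For almost every such $\Gamma$, every pair $(\Gamma,a^\top)$ with $a\in\mathcal A$ is observable, and the *Oracle* still earns order $\sqrt d$. Observability of every action therefore does not secure KODE any fixed fraction of the *Oracle*'s reward.

## V. Conclusion

We determined, up to absolute constants, the reward that KODE's implicit exploration sustains on the sphere under isotropic dynamics. Exploration amplifies itself while the predicted reward is small compared with $1/\sigma$, and it dies out when the predicted reward is large. The resulting ceiling is independent of the dimension.

Two questions remain open. First, our constants are large, and we have not optimized them. Lemma 2 suggests that for $1\ll\sigma^{-2}\ll\min\{d_0,\Lambda\}$ the reward is asymptotic to $1/(\kappa_*\sigma)$, where $\kappa_*>0$ solves $\mathbb E\log|1+\kappa_*\omega|=0$. We have not proved this. Second, the radius $\varepsilon_0$ in Theorem 4 depends on $\gamma$. That theorem therefore makes no claim about the limit $\gamma\to1$ with a fixed finite action set or a fixed anisotropy in the process noise.
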